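\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,natbib}
\usepackage{algorithm,algpseudocode,hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Br}{\mathbb{B}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mB}{\mathbf{B}}
\newcommand{\mE}{\mathbf{E}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mL}{\mathbf{L}}
\newcommand{\mP}{\mathbf{P}}
\newcommand{\mV}{\mathbf{V}}
\newcommand{\mSigma}{\mathbf{\Sigma}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ox}{\overline{x}}
\newcommand{\oF}{\overline{F}}
\newcommand{\eps}{\epsilon}
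\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Adaptive Preconditioning with Momentum:\\
A Sharp Stepsize Threshold for Acceleration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{kov25} proved that Nesterov momentum accelerates SGD with AdaGrad-type
preconditioning. The result holds for one particular stepsize, contains a logarithmic
factor, and needs a commutativity assumption. We determine how far these restrictions
can be lifted. Let $D$ bound the distance from the iterates to the solution, as
enforced by weight clipping. Our main result is a lower bound: for every stepsize
$\eta<D/\sqrt2$, the accelerated versions of AdaGrad, DASGO, and One-sided Shampoo
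lose acceleration entirely. Their dimension-free worst-case rate on noiseless
$\nu$-H\"older smooth convex problems is $\Theta(K^{-(1+\nu)/2})$, the rate already
guaranteed without momentum. The constant $1/\sqrt2$ is exact: for every
$\eta>D/\sqrt2$, the same algorithms attain the rate $\cO(K^{-(1+3\nu)/2})$, with no
logarithmic factor and no commutativity assumption. Scalar stepsizes have no such
threshold on smooth problems, so it arises from combining momentum with
preconditioning.
\end{abstract}

\section{Introduction}

Adaptive preconditioning \citep{duchi,mcmahan} and momentum \citep{nesterov} are two
of the main components of the optimizers used in deep learning. Each is well
understood on its own, but guarantees for their combination have appeared only
recently. In this paper, we study the limits of these guarantees for the problem
\begin{equation}\label{eq:main}
  \min_{x\in\cX} f(x),
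\end{equation}
where $\cX$ is a Euclidean space of dimension $d$, and the function
$f\colon\cX\to\R$ is convex and has a minimizer $x^*$.

\subsection{Baseline Algorithm: AdaGrad with Nesterov Momentum}

Given a stepsize $\eta>0$ and a small parameter $\delta>0$, AdaGrad applies the
following update to each coordinate:
\begin{equation}\label{eq:adagrad}
  x_{k+1}=x_k-\eta\,g_k/v_k,\quad\text{where}\quad
  v_k^2=\delta+\textstyle\sum_{i=0}^k g_i^2 .
\end{equation}
\citet{kov25} analyzed this update and its matrix analogues in a single framework and
obtained the rate $\cO(K^{-(1+\nu)/2})$ under matrix $\nu$-H\"older smoothness. The
same work shows that the rate improves to $\tilde\cO(K^{-(1+3\nu)/2})$ if $g_k$ is a
reweighted gradient taken at a weighted average of the iterates. The resulting method,
Algorithm~\ref{alg} below, is a preconditioned relative of AcceleGrad \citep{levy}.
Both rates are dimension-free for small $\delta$, and both need a bound $D$ on the
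distance from $x_k$ to $x^*$. Clipping the iterates to a ball of radius $R$ that
contains $x^*$ provides such a bound with $D=2R$.

\subsection{The Role of the Stepsize}

Without momentum, the stepsize affects only the constants: any $\eta>0$ gives the same
rate, with $D$ replaced by $\eta+D^2/(2\eta)$. The accelerated analyses of
\citet{levy} and \citet{kov25} behave differently. They cancel a positive term
proportional to $D^2$ against a negative term proportional to $\eta^2$, and they do
not yield acceleration if $\eta$ is a few times smaller than prescribed. Since
robustness to tuning is a main reason for using adaptive methods, we ask:
\begin{center}
  \textbf{Q1.} \emph{For which stepsizes does momentum accelerate adaptive
  preconditioned methods,\\ and what happens for the other stepsizes?}
\end{center}

\subsection{Logarithmic Factors and Commutativity}

The accelerated bound of \citet{kov25} contains a factor that is logarithmic in $K$
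and $1/\delta$. It also requires the smoothness and noise operators to commute with
all preconditioners, which is very restrictive for ASGO/One-sided Shampoo
\citep{an,xie25a}. \citet{xie25b} removed this requirement in the smooth case at the
cost of further logarithmic factors that depend on the dimension. \citet{kov26}
avoided both drawbacks with a different algorithm, which accumulates gradient
differences and uses two gradients per iteration. This leaves a second question:
\begin{center}
  \textbf{Q2.} \emph{Does the original algorithm need the logarithmic factor\\
  or the commutativity assumption?}
\end{center}

\subsection{Contributions and Related Work}

We answer both questions. Table~\ref{tab} summarizes the smooth case.
\begin{enumerate}[label=\bf(\roman*)]
  \item In Section~\ref{sec:upper}, we prove the accelerated rate for every
    $\eta>D/\sqrt2$ and every preconditioner space in the framework, without
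    logarithmic factors or commutativity. For AdaGrad, we also cover $\eta=D/\sqrt2$
    up to a logarithm. For all other stepsizes, we prove the non-accelerated rate.
  \item In Section~\ref{sec:lower}, we prove our main result, a matching lower bound
    for every $\eta<D/\sqrt2$. We construct a smooth convex function on which
    accelerated AdaGrad, run with exact gradients, queries $K+1$ points of the same
    level set and never triggers the clipping. The example carries over to DASGO and
    ASGO/One-sided Shampoo. We also show that scalar stepsizes keep the rate
    $\cO(1/K^2)$ for every $\eta$.
\end{enumerate}

\begin{table}[t]
  \centering
  \caption{Dimension-free rates on noiseless smooth convex problems, with clipping
  radius $R$ and small $\delta$. The constants depend on $\eta/R$.}
  \label{tab}
  \begin{tabular}{lccl}
    \toprule
    \bf Method & $\eta<\sqrt2R$ & $\eta>\sqrt2R$ & \bf Source\\
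    \midrule
    No momentum & $\cO(1/K)$ & $\cO(1/K)$ & analysis of \citet{kov25}\\
    Momentum, scalar stepsize & $\cO(1/K^2)$ & $\cO(1/K^2)$
      & Theorem~\ref{thm:scalar}\\
    Momentum, diagonal or matrix & $\Theta(1/K)$ & $\cO(1/K^2)$
      & Theorems~\ref{thm:upper} and~\ref{thm:lower}\\
    \bottomrule
  \end{tabular}
\end{table}

\textbf{Lower bounds for AdaGrad.}
Known negative results exploit unbounded domains in online learning \citep{orabona},
composite terms \citep{bojovic}, generalized smoothness \citep{besancon}, or gradient
noise \citep{ou}. They concern methods without momentum, and our example uses none of
these features. We are not aware of an earlier lower bound showing that
Algorithm~\ref{alg} can lose acceleration while its iterates stay in the clipping set.

\textbf{Scalar stepsizes.}
UniXGrad \citep{kavis} removed the logarithms of AcceleGrad by accumulating gradient
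differences. \citet{liu} studied accelerated AdaGrad-Norm on $\R^d$ with arbitrary
$\eta$. They proved explicit rates for modified accumulators and an asymptotic rate
for the standard one. Theorem~\ref{thm:scalar} is a uniform version of the latter for
bounded iterates, which we include for contrast.

\textbf{Techniques.}
Our upper bound applies cocoercivity to consecutive query points, as in the analysis
of the optimized gradient method \citep{drori,kim}. It then uses negative Bregman
terms to absorb gradient differences, as \citet{kov26} does. The new step is to make
these differences appear for a method that does not accumulate them. Our lower bound
prescribes a trajectory and recovers the function by the interpolation theorem of
\citet{taylor}. The main work lies in the design of the trajectory.

\section{Preliminaries}\label{sec:pre}

\textbf{Notation.}
Bold capital letters denote self-adjoint operators on $\cX$, with the L\"owner order
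$\preceq$ and the inner product $\ip{\mA}{\mB}=\tr(\mA\mB)$. We write
$\|x\|_\mB^2=\ip{x}{\mB x}$. The all-ones vector is $\one$, and $\ind{\cdot}$ is the
indicator of a condition. We use the convention $0^0=1$.

\subsection{Preconditioning Framework}

We work under Assumptions~1--3 of \citet{kov25}, which we restate here. The
commutativity condition, Assumption~4 of that paper, is not used.

\begin{assumption}\label{ass:H}
  The preconditioners lie in a linear space $\cH$ of self-adjoint operators such that
  $\proj_\cH(\mA)\succ0$ for all $\mA\succ0$, and $\psi(\mA)\in\cH$ for all
  $\mA\in\cH$ and $\psi\colon\R\to\R$.
\end{assumption}

Let $\mP(x)=\proj_\cH(x\ip{x}{\cdot})$. The function
$\rho(x)=\|\mP(x)\|_{\mathrm{op}}^{1/2}$ is a norm \citep[Lemma~4]{kov25}. The main
examples are as follows.
\begin{itemize}
  \item AdaGrad-Norm: $\mP(x)=\|x\|^2\mI/d$.
  \item AdaGrad: $\mP(x)=\Diag(x_1^2,\dots,x_d^2)$, so that $\rho(x)=\|x\|_\infty$.
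  \item ASGO/One-sided Shampoo and DASGO on $\R^{m\times n}$: $\mP(X)$ is the left
    multiplication by $XX^\top/n$ and by its diagonal part, respectively.
\end{itemize}

The space $\cH$ contains $\mI$ and is closed under squaring. Hence, it is closed under
$\mA\circ\mB=\frac12(\mA\mB+\mB\mA)$ and under
$\mA\mB\mA=2\mA\circ(\mA\circ\mB)-\mA^2\circ\mB$. For $0\preceq\mB\in\cH$, we have
\begin{equation}\label{eq:P}
  \|x\|_\mB^2=\ip{\mP(x)}{\mB}\le\rho(x)^2\tr\mB,\qquad
  0\preceq\mP\big(\textstyle\sum_i\lambda_iz_i\big)
  \preceq\big(\sum_i|\lambda_i|\big)\sum_i|\lambda_i|\,\mP(z_i).
\end{equation}
We also use the following standard facts \citep{bhatia}. The maps
$\mA\mapsto\mA^{1/2}$ and $\mA\mapsto-\mA^{-1/2}$ are operator monotone. The function
$\mA\mapsto\tr\mA^{1/2}$ is subadditive and concave, so that for $\mA,\mB\succ0$,
\begin{equation}\label{eq:concave}
  \tfrac12\ip{\mB^{-1/2}}{\mB-\mA}\le\tr\mB^{1/2}-\tr\mA^{1/2}
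  \le\tfrac12\ip{\mA^{-1/2}}{\mB-\mA}.
\end{equation}
Finally, $\tr\mA^{1/2}\le(\tr\mB\cdot\ip{\mB^{-1}}{\mA})^{1/2}$ by the
Cauchy--Schwarz inequality.

\subsection{Assumptions on the Objective Function}

Let $\Br(x,y)=f(x)-f(y)-\ip{\nabla f(y)}{x-y}$, where $\nabla f(y)\in\partial f(y)$.

\begin{assumption}\label{ass:f}
  There are $\nu\in[0,1]$ and $0\prec\mL\in\cH$ with $\Lambda=\tr\mL$ such that
  \[
    0\le\Br(x,y)\le\tfrac1{1+\nu}\Lambda^{\frac{1-\nu}2}\|x-y\|_\mL^{1+\nu}
    \quad\text{for all } x,y\in\cX,\ \nabla f(y)\in\partial f(y).
  \]
\end{assumption}

\begin{assumption}\label{ass:noise}
  The stochastic gradient is $\nabla f(x;\xi)=\nabla f(x)+n(x;\xi)$, where
  $\E\,n(x;\xi)=0$ and $\E\|n(x;\xi)\|^2_{\mSigma^{-1}}\le\sigma$ for some
  $0\prec\mSigma\in\cH$ with $\sigma=\tr\mSigma$.
\end{assumption}

For exact gradients, we set $\sigma=0$ and drop the noise terms. The facts above imply
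that for any finite sequences $z_k,z_k'\in\cX$,
\begin{equation}\label{eq:split}
  \tr\big(\textstyle\sum_k\mP(z_k+z_k')\big)^{1/2}
  \le\big(2\Lambda\sum_k\|z_k\|^2_{\mL^{-1}}\big)^{1/2}
  +\big(2\sigma\sum_k\|z_k'\|^2_{\mSigma^{-1}}\big)^{1/2}.
\end{equation}
The next statement is Lemma~3 of \citet{kov25}, applied to the function
$f-\ip{\nabla f(y)}{\cdot}$, which is minimized at $y$. We have bounded the constant
$(\frac{1+\nu}\nu)^{\gamma}$ in that lemma by $3$.

\begin{lemma}\label{lem:coco}
  Let $\gamma=\frac{2\nu}{1+\nu}$. For all $x,y\in\cX$ and all subgradients at these
  points,
  \[
    \|\nabla f(x)-\nabla f(y)\|^2_{\mL^{-1}}\le3\Lambda^{1-\gamma}\Br(x,y)^\gamma .
  \]
\end{lemma}

\section{Acceleration above the Threshold}\label{sec:upper}

\begin{algorithm}[t]
  \caption{Accelerated Adaptive SGD with Preconditioning \citep{kov25}}
  \label{alg}
  \begin{algorithmic}[1]
    \State \textbf{input:} $x_0=\ox_0\in\cQ$, $\eta,\delta>0$, $K$;\quad
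      let $a_k=(k+2)/2$ and $\mV_{-1}=\sqrt\delta\,\mI$
    \For{$k=0,\dots,K$}
      \State $y_k=a_k^{-1}x_k+(1-a_k^{-1})\ox_k$
      \State $g_k=a_k\nabla f(y_k;\xi_k)$ for a fresh sample $\xi_k$
      \State $\mV_k=(\mV_{k-1}^2+\mP(g_k))^{1/2}$,\quad $u_k=\mV_k^{-1}g_k$
      \State $x_{k+1}=\argmin_{x\in\cQ}\|x-(x_k-\eta u_k)\|_{\mV_k}$
      \State $\ox_{k+1}=y_k-\eta u_k/a_k$
    \EndFor
    \State \textbf{output:} $\ox_{K+1}$
  \end{algorithmic}
\end{algorithm}

With $\cQ=\cX$, Algorithm~\ref{alg} is Algorithm~2 of \citet{kov25}. With
$\cQ=\cQ_R=\{x:\rho(x)\le R\}$, it is the weight-clipped Algorithm~4 of that paper. In
this section, we assume that
\begin{equation}\label{eq:D}
  x^*\in\cQ\quad\text{and}\quad\max_{k\le K}\rho(x_k-x^*)\le D\quad\text{almost surely}.
\end{equation}
If $x^*\in\cQ=\cQ_R$, this holds with $D=2R$. We write $\nabla_k=\nabla f(y_k)$,
$F_k=f(y_k)-f(x^*)$, $\oF_k=f(\ox_k)-f(x^*)$, and $g_{-1}=0$.

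We begin with the sum $G=\sum_{k=0}^K\ip{g_k}{u_k}$. The usual upper and lower
estimates of $G$ in terms of $\tr\mV_K$ differ by a factor of two, which is too crude
to locate a threshold. Lemma~\ref{lem:V} closes this gap up to a term that involves
only gradient differences.

\begin{lemma}\label{lem:V}
  We have $\|u_k\|_\mB^2\le\tr\mB$ for all $0\preceq\mB\in\cH$. Moreover,
  \begin{equation}\label{eq:G}
    \tfrac12G\le\tr\mV_K-\sqrt\delta\,d
    \le\tfrac12G+\textstyle\sum_{k=0}^K\ip{g_k-g_{k-1}}{u_k}.
  \end{equation}
\end{lemma}

Next, let $w_k=2g_k-g_{k-1}-\frac{k+1}{k+2}g_{k+1}$ for $k<K$, and let
$w_K=g_K-g_{K-1}$. Put $\bar a_k=a_k^2-a_k$, and omit all terms multiplied by
$\bar a_0=0$. Define
\[
  \mu=1-\frac{D^2}{2\eta^2},\qquad A=\sum_{k=0}^Ka_k^2,\qquad
  \cB=\sum_{k=0}^K\big[\bar a_k\Br(y_{k-1},y_k)+a_k\Br(x^*,y_k)\big].
\]
Note that $\mu>0$ exactly when $\eta>D/\sqrt2$. Lemma~\ref{lem:gap} bounds the
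suboptimality in terms of these quantities.

\begin{lemma}\label{lem:gap}
  Let $\Xi=\eta\sum_{k=0}^K\ip{w_k}{u_k}-\mu\eta\tr\mV_K-\cB+\eta\sqrt\delta\,d$. Then
  \[
    a_K^2\,\E F_K\le\E\big[\Xi+\eta\ip{g_K}{u_K}\big],\qquad
    a_K^2\,\E\oF_{K+1}\le\E\,\Xi+\eta\sigma a_K+\Lambda\eta^{1+\nu}a_K^{1-\nu}.
  \]
\end{lemma}

Earlier analyses bound the sum $\sum_k\|u_k\|_\mL^2$, which is where both the
logarithm and commutativity enter. Inequality~\eqref{eq:w} in Lemma~\ref{lem:w} avoids
this sum.

\begin{lemma}\label{lem:w}
  There are random variables $Z_f,Z_n\ge0$ such that
  \begin{gather}
    tZ_f-\cB\le(11t)^{1+\nu}\Lambda A^{\frac{1-\nu}2}\ \text{ for all }t\ge0,
    \qquad\E Z_n^2\le16\sigma^2A,\label{eq:Z}\\
    \textstyle\sum_{k=0}^K\ip{w_k}{u_k}
    \le\min\big\{6\sqrt{(Z_f+Z_n)\tr\mV_K},\ 10\tr\mV_K\big\}.\label{eq:w}
  \end{gather}
  For AdaGrad, this sum is also at most $(Z_f+Z_n)(2\ln(\tr\mV_K/\sqrt\delta))^{1/2}$.
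\end{lemma}

Combining Lemmas~\ref{lem:gap} and~\ref{lem:w} gives a guarantee for every stepsize.

\begin{theorem}\label{thm:upper}
  Let Assumptions~\ref{ass:H}--\ref{ass:noise} and condition~\eqref{eq:D} hold, and let
  \[
    \cE(r,p)=\frac{\Lambda r^{1+\nu}}{(K+2)^p}+\frac{\sigma r}{\sqrt{K+2}}
    +\frac{\sqrt\delta\,d\,r}{(K+2)^2}.
  \]
  Then $\E[f(\ox_{K+1})-f(x^*)]$ is at most an absolute constant times
  \begin{enumerate}[label=\rm(\roman*)]
    \item $\cE\big(\eta/\mu,\frac{1+3\nu}2\big)$, if $\eta>D/\sqrt2$;
    \item $\cE\big(\eta+D^2/\eta,\frac{1+\nu}2\big)$, for every $\eta>0$;
    \item $\cE\big(\eta\sqrt{\ell_K},\frac{1+3\nu}2\big)$, for AdaGrad with
      $\eta=D/\sqrt2$, where
      $\ell_K=\ln\big(3d+(K+2)^{3/2}(\Lambda\eta^\nu+\sigma)/\sqrt\delta\big)$.
  \end{enumerate}
\end{theorem}

For the clipped method with $\eta=2R$, we have $\mu=1/2$. Hence, Theorem~4 of
\citet{kov25} holds, up to absolute constants, without its logarithmic factor and
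without its commutativity assumption. The exponents of $K$ in the first two terms of
(i) are optimal already in the Euclidean case \citep{nemirovski}.

\section{Lower Bound below the Threshold}\label{sec:lower}

\subsection{The Hard Trajectory}

We now show that part (ii) of Theorem~\ref{thm:upper} is tight for AdaGrad whenever
$\eta<D/\sqrt2$. Until Theorem~\ref{thm:lower}, we normalize $\eta=1$, $x^*=0$, and
$\delta\in(0,1]$, so that $D>\sqrt2$. All constants, including those in $\cO(\cdot)$,
depend only on $D$.

We choose the iterates first and the function afterwards. Take any sequence $x_k$ whose
steps $u_k=x_k-x_{k+1}$ have entries in $(-1,1)$. Define, coordinate-wise,
\begin{equation}\label{eq:realize}
  v_{-1}=\sqrt\delta,\qquad v_k=\frac{v_{k-1}}{\sqrt{1-u_k^2}},\qquad
  g_k=v_ku_k,\qquad\nabla_k=\frac{g_k}{a_k}.
\end{equation}
Then $v_k^2=v_{k-1}^2+g_k^2$, so the update~\eqref{eq:adagrad} holds. With
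$S_k=\frac12(k+1)(k+2)$, the averaging steps of Algorithm~\ref{alg} read
$S_k\ox_{k+1}=S_{k-1}\ox_k+(k+1)x_{k+1}$ and $S_ky_k=S_{k-1}\ox_k+(k+1)x_k$. Therefore,
\begin{equation}\label{eq:y}
  S_ky_k=\textstyle\sum_{i=0}^k i\,x_i+(k+1)x_k .
\end{equation}
By induction, the algorithm generates the sequence $x_k$ on any function with
$\nabla f(y_k)=\nabla_k$ for all $k\le K$. The difficulty is to make such a function
convex and smooth.

The following analogy motivates the construction but is not used in the proofs. Think
of $x_k$ as the velocity of $y_k$ and of the accumulator $v_k$ as a mass. We
\emph{launch} a block of coordinates to a velocity $h<D$ while it is light. We then
\emph{shake} it with small oscillations until its mass $v$ is large, which dissipates
the energy $\frac12\sum_kv_ku_k^2\approx v$. Finally, we \emph{brake} it, which
releases the energy $\frac12vh^2$. If $h>\sqrt2$, the old blocks pay for the shaking of
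the young ones, and the objective never has to decrease.

\textbf{Parameters.}
Fix $h\in(\sqrt2,\min\{D,\frac32\})$, and then $\eps\in(0,\frac1{300}]$ such that
\begin{equation}\label{eq:omega}
  h+\eps<D\qquad\text{and}\qquad\omega:=\frac{h^2}{2(1+\eps)}\ge1+20\eps .
\end{equation}
Note that $\omega<9/8$. Three sufficiently large integers $t_0$, $k_0$, $W$ will be
chosen in this order.

\textbf{Bumps.}
For $r\ge0$, let $T_r=\lceil\eps\sqrt{t_r}\rceil$ and $t_{r+1}=t_r+T_r$, and define
\[
  \psi_r(t)=b_r\sin^2\big(\pi(t-t_r)/T_r\big)\,\ind{t_r\le t\le t_{r+1}},\qquad
  \phi_r(t)=\psi_r(t)-\psi_r(t+1).
\]
The height $b_r\in[\eps/2,\eps]$ is chosen so that
\begin{equation}\label{eq:b}
  \textstyle\prod_{t\in\mathbb Z}(1-\phi_r(t)^2)^{-1/2}=t_{r+1}/t_r .
\end{equation}
There are $\cO(\sqrt K)$ indices $r$ with $t_{r+1}\le K$. Let $N=\cO(\sqrt K)$ be the
smallest power of two that exceeds their number. Using the rows of a Hadamard matrix,
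assign to these indices vectors $e_r\in\{\pm1\}^N$ that are orthogonal to each other
and to $\one$.

\textbf{Main blocks.}
For each integer $n\in[t_0/\eps,K]$, we use a block of $N$ coordinates whose value at
time $i\ge0$ is
\begin{equation}\label{eq:block}
  x_i^{(n)}=s_n(i)\,\one+\sum_{r\,:\,t_{r+1}\le\eps n}\psi_r(i-n)\,e_r .
\end{equation}
The profile $s_n(i)$ equals $0$ for $i\le n+t_0-3$. It equals $\zeta$ and
$(\zeta+h)/2$ at the next two times, and
\[
  s_n(i)=h\min\Big\{1,\max\Big\{0,\,1-\frac{i-(1+\eps)n}{n^{2/3}}\Big\}\Big\}
  \quad\text{for } i\ge n+t_0 .
\]
The three steps from $0$ to $h$ form the launch, and $\zeta\in[0,1)$ is chosen so that
the accumulator equals $t_0$ after them. The steps of the bumps form the shaking, and
the steps at which $s_n$ decreases form the braking. These phases, and the individual
bumps, occupy disjoint sets of steps. Hence, all coordinates of a block share the same
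accumulator. By \eqref{eq:b}, it grows from $t_r$ to $t_{r+1}$ during bump $r$.

\textbf{Starting blocks.}
For each $n\in\{0,\dots,k_0-1\}$, we use one more block of $N$ coordinates. It equals
$\zeta_n\one$ at time $n$ and zero at all other times. Here, $\zeta_n\in[\frac12,1)$
is chosen so that the final accumulator of the block equals $W$. These blocks have zero
gradient at all times $k\ge k_0$.

\subsection{From the Trajectory to a Convex Function}

Let $\Delta(j,k)=\min\{1,(j-k)^2/(k+1)\}$. Lemma~\ref{lem:size} shows that the
gradients are bounded and vary on the time scale $\sqrt k$.

\begin{lemma}\label{lem:size}
  The numbers $b_r$, $\zeta$, $\zeta_n$ exist, the entries of $u_k$ lie in $(-1,1)$,
  and the entries of $x_k$ lie in $[0,h+\eps]$. There is a constant $C_0$ such that
  for all $0\le j,k\le K$,
  \[
    \|\nabla_k\|^2\le C_0N,\qquad\|\nabla_j-\nabla_k\|^2\le C_0N\Delta(j,k),\qquad
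    \ip{g_k}{u_k}\le C_0N(k+1).
  \]
\end{lemma}

Next, Lemma~\ref{lem:kernel} describes how one gradient correlates with the entire
trajectory.

\begin{lemma}\label{lem:kernel}
  There is a constant $c_1>0$ such that the following holds if $k_0$ is large enough.
  Fix $k\in[k_0,K]$, and let
  \[
    \tau=\frac{\eps k}{1+\eps},\qquad M=\lfloor c_1\sqrt k\rfloor,\qquad
    p(i)=\frac{\ip{g_k}{x_i}}{N\tau}.
  \]
  \begin{enumerate}[label=\rm(P\arabic*)]
    \item For $|m|\le200$, we have $|p(k+m)-(\omega+1-2m)|\le6\eps^2$.
    \item For $m\ge1$, we have $p(k+m)\le3\,\ind{m\le2k^{2/3}}-\frac m5\ind{m\le M}$.
    \item For $0\le m\le k$, we have
      $\frac12\ind{m\le\frac\tau2}+\frac{m+1}5\ind{m<M}\le p(k-m)
      \le3\min\{m,\sqrt k\}+6$.
    \item We have $p(i)=0$ for $i\le k-2\tau$, and $\sum_{i\le k}p(i)\le7\tau$.
  \end{enumerate}
\end{lemma}

From this, we deduce that the hyperplane through $y_k$ with normal $\nabla_k$ has the
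origin and all other query points strictly on one side. This is the step that uses
$h>\sqrt2$.

\begin{lemma}\label{lem:support}
  For a suitable choice of $k_0$ and $W$, there is a constant $c_0>0$ such that for all
  $0\le j,k\le K$,
  \[
    \ip{\nabla_k}{y_k-y_j}\ge c_0N\Delta(j,k)\qquad\text{and}\qquad
    \ip{\nabla_k}{y_k}\ge c_0N .
  \]
\end{lemma}

Lemmas~\ref{lem:size} and~\ref{lem:support} allow us to place all query points on one
level set of a smooth convex function. Undoing the normalization gives our main result.

\begin{theorem}\label{thm:lower}
  For every $\kappa\in(0,1/\sqrt2)$, there are constants $c,C>0$ with the following
  property. Let $\nu\in[0,1]$, $\Lambda,D>0$, and
  \[
    \eta=\kappa D,\qquad K\ge C,\qquad d\ge CK^{3/2},\qquad
    0<\sqrt\delta\,d\le\Lambda D^\nu .
  \]
  Then there are a differentiable function $f\colon\R^d\to\R$ satisfying
  Assumption~\ref{ass:f} with a diagonal $\mL$ of trace $\Lambda$, a minimizer $x^*$ of
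  $f$, and a starting point $x_0$, such that the following holds. The AdaGrad instance
  of Algorithm~\ref{alg}, run with exact gradients and either $\cQ=\R^d$ or
  $\cQ=\cQ_{D/2}$, satisfies $x^*,x_0,\dots,x_{K+1}\in(-\frac D2,\frac D2)^d$,
  $f(y_0)=\dots=f(y_K)$, and
  \[
    f(\ox_{K+1})-f(x^*)\ge\tfrac12\big(f(x_0)-f(x^*)\big)
    \ge\frac{c\,\Lambda D^{1+\nu}}{K^{\frac{1+\nu}2}} .
  \]
\end{theorem}

The condition on $\delta$ covers all sufficiently small values and makes the last term
of $\cE$ negligible. Thus, Theorem~\ref{thm:lower} matches
Theorem~\ref{thm:upper}(ii) up to a factor that depends only on $\kappa$. For every
$\nu>0$, the exponent of the worst-case rate therefore jumps from $\frac{1+\nu}2$ to at
least $\frac{1+3\nu}2$ at $\eta=D/\sqrt2$. This is the classical AdaGrad stepsize,
which minimizes $\eta+D^2/(2\eta)$. The stepsize $\eta=R$, which \citet{kov25} uses for
the clipped method without momentum, lies below the threshold.

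Theorem~\ref{thm:lower} concerns dimension-free guarantees for Algorithm~\ref{alg}: the
function depends on $K$ and $\delta$, and its dimension grows with $K$. We do not
determine the threshold in a fixed dimension, or whether the logarithm in
Theorem~\ref{thm:upper}(iii) is necessary.

\subsection{Related Algorithms}

\textbf{DASGO and ASGO/One-sided Shampoo.}
Take $f$ from Theorem~\ref{thm:lower}, and define
$\hat f(X)=d\cdot f(\operatorname{diag}(X)/\sqrt d)$ on $\R^{d\times d}$, where
$\operatorname{diag}(X)$ is the vector of diagonal entries. This function satisfies
Assumption~\ref{ass:f} with the operator $X\mapsto\mL X$, whose trace is $d\Lambda$.
Its gradient at $\sqrt d\Diag(y)$ is $\sqrt d\Diag(\nabla f(y))$. For both methods,
$\mP(\sqrt d\Diag(g))$ is the left multiplication by $\Diag(g)^2$, so that
$\rho(\sqrt d\Diag(x))=\|x\|_\infty$. Hence, both methods generate the iterates
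$\sqrt d\Diag(x_k)$. The suboptimality, the trace, and the dimension are all multiplied
by $d$, so the lower bound holds for both methods with the same threshold.

\textbf{AdaGrad-Norm.}
Our construction needs light and heavy coordinates at the same time, which a scalar
accumulator does not allow. Indeed, the scalar method has no threshold on smooth
problems.

\begin{theorem}\label{thm:scalar}
  Let Assumption~\ref{ass:f} hold with $\nu=1$, let condition~\eqref{eq:D} hold, and
  let the gradients be exact. For every $\eta>0$, the AdaGrad-Norm instance of
  Algorithm~\ref{alg} satisfies
  \[
    f(\ox_{K+1})-f(x^*)\le C\,\frac{\Lambda D^2+\sqrt\delta\,d\,D}{(K+2)^2},
  \]
  where $C$ depends only on $\eta/D$.
\end{theorem}

\newpage
\appendix
\part*{Appendix}

\section{Proofs for Section~\ref{sec:upper}}

\subsection{Proof of Lemma~\ref{lem:V}}

Since $0\preceq\mV_k^{-1}\mB\mV_k^{-1}\in\cH$ and $\mP(g_k)\preceq\mV_k^2$, we have
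\[
  \|u_k\|_\mB^2=\ip{\mP(g_k)}{\mV_k^{-1}\mB\mV_k^{-1}}\le\tr\mB .
\]
The left inequality in \eqref{eq:concave} gives
$\frac12\ip{g_k}{u_k}\le\tr\mV_k-\tr\mV_{k-1}$. Summing over $k$ proves the left
inequality in \eqref{eq:G}. For the right one, fix $k$ and consider the function
\[
  \varphi(g)=\tr\big(\mV_{k-1}^2+\mP(g)\big)^{1/2}
  =\min_{0\prec\mB\in\cH}\tfrac12\big(\tr\mB+\ip{\mB^{-1}}{\mV_{k-1}^2}
  +\|g\|^2_{\mB^{-1}}\big).
\]
The second equality follows from the Cauchy--Schwarz inequality, and the minimum is
attained at $\mB=(\mV_{k-1}^2+\mP(g))^{1/2}$. The minimized expression is jointly
convex in $(\mB,g)$, so $\varphi$ is convex. By the chain rule and
$\mV_k^{-1}\in\cH$, we have $\nabla\varphi(g_k)=u_k$. Hence,
\[
  \tr\mV_k=\varphi(g_k)
  \overset{(a)}\le\varphi(g_{k-1})+\ip{g_k-g_{k-1}}{u_k}
  \overset{(b)}\le\tr\mV_{k-1}+\tfrac12\|g_{k-1}\|^2_{\mV_{k-1}^{-1}}
  +\ip{g_k-g_{k-1}}{u_k},
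\]
where (a) uses convexity and (b) uses the right inequality in \eqref{eq:concave}. It
remains to sum over $k$. \qed

\subsection{Proof of Lemma~\ref{lem:gap}}

By \eqref{eq:D} and Lemma~\ref{lem:V}, the query points lie in a bounded set, so all
expectations below are finite. The definition of $y_k$ gives
$a_k(y_k-x_k)=\bar a_k(\ox_k-y_k)$. Therefore,
\begin{equation}\label{eq:coupling}
  a_kF_k+a_k\Br(x^*,y_k)=a_k\ip{\nabla_k}{x_k-x^*}+\bar a_k\ip{\nabla_k}{\ox_k-y_k}.
\end{equation}
For $k\ge1$, we substitute $\ox_k=y_{k-1}-\eta u_{k-1}/a_{k-1}$ and use
$\bar a_k/a_{k-1}=\frac k{k+1}a_k$:
\[
  \bar a_k\ip{\nabla_k}{\ox_k-y_k}
  =\bar a_k\big(F_{k-1}-F_k-\Br(y_{k-1},y_k)\big)
  -\eta\tfrac k{k+1}\ip{a_k\nabla_k}{u_{k-1}}.
\]
The vectors $x_k$ and $u_{k-1}$ are determined before $\xi_k$ is drawn. So we may
replace $a_k\nabla_k$ by $g_k$ in the expected inner products with them. Summing over
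$k$ and using $\bar a_k\le a_{k-1}^2$, we get
\begin{equation}\label{eq:sum}
  \E\big[a_K^2F_K+\cB\big]\le\E\Big[\sum_{k=0}^K\ip{g_k}{x_k-x^*}
  -\eta\sum_{k=0}^{K-1}\tfrac{k+1}{k+2}\ip{g_{k+1}}{u_k}\Big].
\end{equation}
Next, the non-expansiveness of the projection gives
\begin{equation}\label{eq:step}
  \ip{g_k}{x_k-x^*}\le\tfrac1{2\eta}\big(\|x_k-x^*\|_{\mV_k}^2
  -\|x_{k+1}-x^*\|_{\mV_k}^2\big)+\tfrac\eta2\ip{g_k}{u_k}.
\end{equation}
Consequently,
\[
  \sum_{k=0}^K\ip{g_k}{x_k-x^*}
  \overset{(a)}\le\frac{D^2}{2\eta}\tr\mV_K+\eta G-\frac\eta2G
  \overset{(b)}\le-\mu\eta\tr\mV_K+\eta\sqrt\delta\,d
  +\eta\sum_{k=0}^K\ip{2g_k-g_{k-1}}{u_k},
\]
where (a) uses summation by parts, $\mV_k\succeq\mV_{k-1}$, \eqref{eq:P}, and
\eqref{eq:D}; (b) applies the right inequality in \eqref{eq:G} to $-\frac\eta2G$.
Substituting this into \eqref{eq:sum} proves the first claim.

Let $n_k=n(y_k;\xi_k)$. Assumption~\ref{ass:f} and the bound
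$\|u_K\|_\mL^2\le\Lambda$ give
\[
  a_K^2\oF_{K+1}\le a_K^2F_K-\eta\ip{g_K}{u_K}+\eta a_K\ip{n_K}{u_K}
  +\Lambda\eta^{1+\nu}a_K^{1-\nu}.
\]
Since $\|u_K\|^2_\mSigma\le\sigma$, we have $\E\ip{n_K}{u_K}\le\sigma$. This proves the
second claim. \qed

\subsection{Proof of Lemma~\ref{lem:w}}

The decomposition $g_k=a_k\nabla_k+a_kn_k$ induces a decomposition
$w_k=w_k^f+w_k^n$. Define
\[
  Z_f^2=\Lambda\textstyle\sum_k\|w_k^f\|_{\mL^{-1}}^2,\qquad
  Z_n^2=\sigma\sum_k\|w_k^n\|_{\mSigma^{-1}}^2 .
\]
The triangle inequality gives $Z_n^2\le16\sigma\sum_ka_k^2\|n_k\|^2_{\mSigma^{-1}}$,
and hence $\E Z_n^2\le16\sigma^2A$.

To bound $Z_f$, let $z_0=\nabla_0$ and, for $k\ge1$,
\[
  z_k=a_k\nabla_k-a_{k-1}\nabla_{k-1}=a_{k-1}(\nabla_k-\nabla_{k-1})+\tfrac12\nabla_k .
\]
Then $w_k^f=z_k-z_{k+1}+\frac{a_{k+1}}{k+2}\nabla_{k+1}$ for $k<K$, and $w_K^f=z_K$.
Therefore,
\[
  Z_f^2\overset{(a)}\le36\Lambda\sum_{k=0}^K\Big[
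  \bar a_k\|\nabla_k-\nabla_{k-1}\|^2_{\mL^{-1}}+a_k\|\nabla_k\|^2_{\mL^{-1}}\Big]
  \overset{(b)}\le108\,\Lambda^{2-\gamma}A^{1-\gamma}\cB^\gamma,
\]
where (a) uses the triangle inequality, $a_{k-1}^2\le\frac43\bar a_k$, and $a_k\ge1$;
(b) uses Lemma~\ref{lem:coco}, $0\in\partial f(x^*)$, and Jensen's inequality with the
total weight $\sum_k(\bar a_k+a_k)=A$. Thus,
$Z_f\le11(\Lambda A^{\frac{1-\nu}2})^{\frac1{1+\nu}}\cB^{\frac\nu{1+\nu}}$, and Young's
inequality gives \eqref{eq:Z}.

Now put $\mV_{K+1}=\mV_K$, $\mE_k=16\delta\mI+\sum_{i=0}^k\mP(w_i)$, and
$Z=\tr\mE_K^{1/2}-\tr\mE_{-1}^{1/2}$. By \eqref{eq:P}, we have
$\mE_k\preceq16\mV_{k+1}^2$. In particular, $Z\le4\tr\mV_K$. Subadditivity and
\eqref{eq:split} also give $Z\le\sqrt2(Z_f+Z_n)$. Furthermore,
\begin{align*}
  \textstyle\sum_k\|w_k\|^2_{\mV_{k+1}^{-1}}
  &\overset{(a)}\le4\textstyle\sum_k\ip{\mE_k^{-1/2}}{\mE_k-\mE_{k-1}}
  \overset{(b)}\le8Z,\\
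  \textstyle\sum_k\|u_k\|^2_{\mV_{k+1}}
  &=G+\textstyle\sum_k\|u_k\|^2_{\mV_{k+1}-\mV_k}\overset{(c)}\le3\tr\mV_K,
\end{align*}
where (a) uses operator monotonicity; (b) uses \eqref{eq:concave}; (c) uses both parts
of Lemma~\ref{lem:V}. By the Cauchy--Schwarz inequality,
$\sum_k\ip{w_k}{u_k}\le\sqrt{24Z\tr\mV_K}$. The two bounds on $Z$ now give
\eqref{eq:w}.

For AdaGrad, let $\ell=2\ln(\tr\mV_K/\sqrt\delta)$. In each coordinate,
\[
  \textstyle\sum_ku_k^2=\sum_k(1-v_{k-1}^2/v_k^2)\le\ln(v_K^2/\delta)\le\ell .
\]
Hence, $\sum_k\|u_k\|_\mL^2\le\Lambda\ell$ and $\sum_k\|u_k\|^2_\mSigma\le\sigma\ell$.
The last claim follows from the Cauchy--Schwarz inequality. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

We use $a_K^2\le A\le(K+2)^3$ throughout.

\textbf{(i)} By \eqref{eq:w} and Young's inequality,
$\Xi\le\frac{9\eta}\mu(Z_f+Z_n)-\cB+\eta\sqrt\delta\,d$. By \eqref{eq:Z},
\[
  \E\,\Xi\le(99\eta/\mu)^{1+\nu}\Lambda A^{\frac{1-\nu}2}
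  +36(\eta/\mu)\sigma\sqrt A+\eta\sqrt\delta\,d .
\]
It remains to apply Lemma~\ref{lem:gap} and divide by $a_K^2$.

\textbf{(ii)} Let $\theta=D^2/(2\eta)+11\eta$. We apply Lemma~\ref{lem:gap} and the
second bound in \eqref{eq:w} with the horizon $k\le K$ in place of $K$. Since
$\sqrt\delta\,d\le\tr\mV_k$ and $\ip{g_k}{u_k}=\|u_k\|^2_{\mV_k}\le\tr\mV_k$, we obtain
\begin{equation}\label{eq:theta}
  a_k^2\,\E F_k\le\theta\,\E\tr\mV_k,\qquad
  a_k^2\,\E\oF_{k+1}\le\theta\,\E\tr\mV_k+\eta\sigma a_k
  +\Lambda\eta^{1+\nu}a_k^{1-\nu}.
\end{equation}
Let $X=\theta\,\E\tr\mV_K$. By Lemma~\ref{lem:coco} with $y=x^*$, Jensen's inequality,
and \eqref{eq:theta},
\[
  \textstyle\sum_ka_k^2\,\E\|\nabla_k\|^2_{\mL^{-1}}
  \le3(\Lambda A)^{1-\gamma}\big((K+1)X\big)^\gamma .
\]
Subadditivity and \eqref{eq:split} then give
\[
  X\le\theta\sqrt\delta\,d+\theta\sigma\sqrt{2A}
  +\sqrt6\,\theta\big(\Lambda A^{\frac{1-\nu}2}\big)^{\frac1{1+\nu}}
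  \big((K+1)X\big)^{\frac\nu{1+\nu}}.
\]
Using $tX^{\frac\nu{1+\nu}}\le\frac12X+2t^{1+\nu}$, we conclude that
\begin{equation}\label{eq:X}
  X\le2\theta\sqrt\delta\,d+3\theta\sigma\sqrt A
  +24\,\theta^{1+\nu}\Lambda A^{\frac{1-\nu}2}(K+1)^\nu .
\end{equation}
The claim follows from the second inequality in \eqref{eq:theta} with $k=K$.

\textbf{(iii)} Here, $\mu=0$. With $\ell=2\ln(\tr\mV_K/\sqrt\delta)$, Lemma~\ref{lem:w}
gives
\[
  \Xi\le(11\eta\sqrt\ell)^{1+\nu}\Lambda A^{\frac{1-\nu}2}+\eta\sqrt\ell\,Z_n
  +\eta\sqrt\delta\,d .
\]
By Jensen's inequality and \eqref{eq:X}, we have $\E\ell=\cO(\ell_K)$. Moreover,
$\E\ell^{\frac{1+\nu}2}\le(\E\ell)^{\frac{1+\nu}2}$ and
$\E[\sqrt\ell Z_n]\le4\sigma\sqrt{A\,\E\ell}$. Lemma~\ref{lem:gap} completes the proof.
\qed

\section{Proofs for Section~\ref{sec:lower}}

\subsection{Proof of Lemma~\ref{lem:size}}

\textbf{Existence of the parameters.}
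Take $t_0$ so large that $T_r\ge3$. For integers $t_r\le t<t_{r+1}$, we have
\[
  \phi_r(t)=-b_r\sin\frac\pi{T_r}\,\sin\frac{\pi(2(t-t_r)+1)}{T_r},
  \qquad\text{so}\qquad
  \|\phi_r\|^2:=\sum_t\phi_r(t)^2=\frac{b_r^2T_r}2\sin^2\frac\pi{T_r}.
\]
As $t_r\to\infty$, the logarithm of the left-hand side of \eqref{eq:b} is
$(1+o(1))\pi^2b_r^2/(4T_r)$, uniformly in $b_r\in(0,1]$. The logarithm of the
right-hand side is $(1+o(1))T_r/t_r=(1+o(1))\eps^2/T_r$. Since $\pi^2/16<1<\pi^2/4$,
a solution $b_r\in[\eps/2,\eps]$ exists for every $r$ if $t_0$ is large enough. The
same comparison shows that
\begin{equation}\label{eq:Gamma}
  \Gamma_r:=t_r\|\phi_r\|^2=(2+o(1))\,T_r\quad\text{as } r\to\infty .
\end{equation}
On the real line, $|\psi_r'|\le\pi b_r/T_r$, and $\psi_r'$ is
$(2\pi^2b_r/T_r^2)$-Lipschitz. Hence, for all $t$,
\begin{equation}\label{eq:phi}
  |\phi_r(t)|\le\frac{\pi b_r}{T_r}=\cO(t_r^{-1/2}),\qquad
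  |\phi_r(t+1)-\phi_r(t)|\le\frac{2\pi^2b_r}{T_r^2}=\cO(t_r^{-1}).
\end{equation}
After the launch, the accumulator equals
$\sqrt\delta\,(1-\zeta^2)^{-1/2}(1-(h-\zeta)^2/4)^{-1}$. This is less than $3$ at
$\zeta=0$ and tends to infinity as $\zeta\to1$, so a suitable $\zeta$ exists. The final
accumulator of starting block $n$ is $\sqrt\delta\,(1-\zeta_n^2)^{-1}$ for $n\ge1$ and
$\sqrt\delta\,(1-\zeta_0^2)^{-1/2}$ for $n=0$. So a suitable $\zeta_n\in[\frac12,1)$
exists for every $W\ge2$. The claims about the entries of $u_k$ and $x_k$ now follow
from the definitions, because bumps occur only while $s_n=h$.

\textbf{Size of the gradients.}
Block $n$ starts braking with the accumulator $\eps n-\cO(\sqrt n)$. It makes
$\cO(n^{2/3})$ braking steps of size at most $hn^{-2/3}$, so its accumulator remains
$\eps n+\cO(\sqrt n)$. At time $k$, the nonzero entries of $g_k$ belong to:
\begin{itemize}
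  \item at most five starting or launching blocks, where $v=\cO(1)$;
  \item at most $k$ shaking blocks, where $v|u|=\cO(\sqrt k)$ and $vu^2=\cO(1)$ by
    \eqref{eq:phi};
  \item $\cO(k^{2/3})$ braking blocks, where $v|u|=\cO(k^{1/3})$ and $vu^2=\cO(1)$.
\end{itemize}
This gives $\|g_k\|^2=\cO(N(k+1)^2)$ and $\ip{g_k}{u_k}=\cO(N(k+1))$.

\textbf{Variation of the gradients.}
Within a bump, or within the braking phase, one step changes the accumulator by
$\cO(vu^2)=\cO(1)$. By \eqref{eq:phi}, the contribution of a bump to an entry of $g_k$
therefore changes by $\cO(1)$ from time $k$ to $k+1$. This includes the two ends of the
bump, where $|\phi_r|=\cO(t_r^{-1})$. All braking steps of a block are equal, except
possibly the first and the last. So the contribution of braking changes by
$\cO(k^{1/3})$ in $\cO(1)$ blocks and by $\cO(1)$ in the others. Hence,
$\|g_{k+1}-g_k\|^2=\cO(N(k+1))$, and so
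$\|\nabla_{k+1}-\nabla_k\|=\cO(\sqrt{N/(k+1)})$. Summing these bounds gives
\[
  \|\nabla_j-\nabla_k\|=\cO\big(\sqrt N\,|\sqrt{j+1}-\sqrt{k+1}|\big)
  =\cO\big(\sqrt N\,|j-k|/\sqrt{k+1}\big).
\]
It remains to combine this with $\|\nabla_j\|+\|\nabla_k\|=\cO(\sqrt N)$. \qed

\subsection{Proof of Lemma~\ref{lem:kernel}}

Below, $o(1)$ refers to $k\to\infty$, uniformly in $K\ge k$ and $\delta\in(0,1]$, and
the inequalities are claimed for large $k$. The starting blocks do not contribute, so
nothing depends on $W$. Note that $k-\tau=k/(1+\eps)$ and $\eps(k-\tau)=\tau$.

We write $p=p_L+p_S+p_B$ for the contributions of the blocks that are launching,
shaking, and braking at time $k$. In a launching or braking block, $g_k$ is parallel to
$\one$, so only the term $s_n(i)\one$ of \eqref{eq:block} contributes. In a shaking
block, $g_k$ is parallel to one vector $e_r$, so only the term $\psi_r(i-n)e_r$
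contributes.

\textbf{Launching blocks.}
There are at most three of them. Their gradient entries lie in $[-t_0,0]$, and they
equal zero up to time $k-2$. Hence,
\begin{equation}\label{eq:pL}
  -o(1)\le p_L(i)\le0\ \text{ for all } i,\qquad p_L(i)=0\ \text{ for } i\le k-2 .
\end{equation}

\textbf{Braking blocks.}
Block $n$ brakes at time $k$ if and only if $-1<k-(1+\eps)n<n^{2/3}$. This implies
$k-\tau-k^{2/3}\le n\le k-\tau+1$. Let $\ell=(k-\tau)^{2/3}$. There are
$(1+o(1))\ell/(1+\eps)$ braking blocks, and each has the accumulator $(1+o(1))\tau$.
All but at most two make the step $(1+o(1))h/\ell$, and the exceptional steps are
smaller. For $|i-k|\le200$, their profiles are
\[
  s_n(i)=h\big(1-(k-(1+\eps)n)/\ell\big)+o(1),
\]
and the average of these values over the braking blocks is $h/2+o(1)$. Since
$0\le s_n\le h$, we obtain
\begin{equation}\label{eq:pB}
  p_B(i)=\omega+o(1)\ \text{ for } |i-k|\le200,\qquad
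  0\le p_B(i)\le2\omega+o(1)\le\tfrac52\ \text{ for all } i.
\end{equation}
Each of these profiles vanishes for $i\le n$ and for $i\ge(1+\eps)n+n^{2/3}$, and is
non-increasing for $i\ge n+t_0$. Hence,
\begin{equation}\label{eq:pB2}
  p_B(i)=0\ \text{ unless } k-2\tau<i\le k+2k^{2/3},\qquad
  p_B(i)\ge p_B(k)\ \text{ for } k-\tfrac\tau2\le i\le k .
\end{equation}

\textbf{Shaking blocks.}
We index the blocks by their age $t=k-n$. Then
\[
  p_S(k+m)=\frac1\tau\sum_{(r,t)}v(t)\,\phi_r(t)\,\psi_r(t+m),
\]
where the sum is over the pairs with $t_r\le t<t_{r+1}\le\eps(k-t)$, and
$v(t)\in[t_r,t_{r+1}]$ is the accumulator. Define $r_*$ by
$t_{r_*}\le\tau<t_{r_*+1}$. Since $\eps(k-\tau)=\tau$, all ages of bump $r$ occur in
the sum if $r<r_*$, and none occur if $r>r_*$. We drop bump $r_*$ and replace $v(t)$ by
$t_r$ in the other bumps. This gives $p_S(k+m)=-q(m)+\mathrm{err}(m)$, where
\[
  q(m)=\frac1\tau\sum_{r<r_*}t_rq_r(m),\qquad q_r(m)=\chi_r(m-1)-\chi_r(m),\qquad
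  \chi_r(m)=\sum_t\psi_r(t)\psi_r(t+m).
\]
Using $\sum_t|\phi_r(t)|\le2\eps$ and $0\le\psi_r\le\eps$, we get
\begin{equation}\label{eq:err}
  |\mathrm{err}(m)|\le\frac{2\eps^2}\tau\Big(\sum_{r<r_*}T_r+t_{r_*+1}\Big)\le5\eps^2 .
\end{equation}
Since $T_{r_*}\le\sqrt k$, both $q(m)$ and $\mathrm{err}(m)$ vanish for $|m|>\sqrt k$.

\textbf{The function $q$.}
Since $\chi_r$ is even, we have $q(-m)=-q(m+1)$. The sequence $\psi_r$ is unimodal, so
it is a non-negative combination of indicators of nested intervals. The overlap of two
nested intervals does not increase as one of them is shifted further in a fixed
direction. Hence, $\chi_r$ is non-increasing on $m\ge0$, that is, $q_r(m)\ge0$ for
$m\ge1$. Expanding the squares gives
\[
  q_r(1)=\tfrac12\|\phi_r\|^2,\qquad
  q_r(m+1)-q_r(m)=\|\phi_r\|^2-\tfrac12\|\phi_r-\phi_r(\cdot+m)\|^2 .
\]
By \eqref{eq:phi} and $\|\phi_r\|^2\ge2b_r^2/T_r$, we have
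\[
  \|\phi_r-\phi_r(\cdot+m)\|\le m\|\phi_r-\phi_r(\cdot+1)\|=\cO(m/T_r)\|\phi_r\| .
\]
Therefore, for $m\ge1$,
\[
  \Gamma_r\big(m-\tfrac12\big)\big(1-\cO(m^2/T_r^2)\big)\le t_rq_r(m)
  \le\Gamma_r\big(m-\tfrac12\big).
\]
By \eqref{eq:Gamma}, we have $\sum_{r<r_*}\Gamma_r=(2+o(1))\tau$. The indices with
$t_r\ge\tau/2$ contribute $(1+o(1))\tau$ to this sum and satisfy
$T_r\ge\eps\sqrt{\tau/2}$. Choose $c_1$ so small that the factor $1-\cO(m^2/T_r^2)$ is
at least $\frac12$ for these indices and all $m\le M$. Since $T_r\to\infty$, we
conclude that
\begin{equation}\label{eq:q}
  \begin{gathered}
    q(m)=2m-1+o(1)\ \text{ for } |m|\le200,\\
    \tfrac m5\ind{m\le M}\le q(m)\le3m\ \text{ for } m\ge1,\qquad
    \sum_{m\ge1}q(m)=\frac1\tau\sum_{r<r_*}t_r\chi_r(0)\le\eps^2\tau .
  \end{gathered}
\end{equation}

\textbf{Conclusion.}
We have $p(k+m)=\tilde p(m)-q(m)$, where
$\tilde p(m)=p_L(k+m)+p_B(k+m)+\mathrm{err}(m)$. By \eqref{eq:pL}--\eqref{eq:err}, the
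function $\tilde p$ is at most $3$ and vanishes outside $(-2\tau,2k^{2/3}]$. It is at
least $\frac12$ on $[-\tau/2,0]$, and it equals $p_B(k+m)\ge0$ for $m<-\tau/2$. It is
within $5\eps^2+o(1)$ of $\omega$ for $|m|\le200$. Together with \eqref{eq:q} and
$q(-m)=-q(m+1)$, these facts give (P1)--(P4). \qed

\subsection{Proof of Lemma~\ref{lem:support}}

First, let $k\ge k_0$, where we increase $k_0$ whenever necessary. In the notation of
Lemma~\ref{lem:kernel}, define
\[
  \Pi(j)=\sum_{i\le j}i\,p(i)+(j+1)p(j),\qquad z=\frac{\Pi(k)}{S_k},\qquad
  J(j)=z-\frac{\Pi(j)}{S_j}.
\]
By \eqref{eq:y}, we have $\ip{\nabla_k}{y_k}=(N\tau/a_k)z$ and
$\ip{\nabla_k}{y_k-y_j}=(N\tau/a_k)J(j)$, where $\tau/a_k\ge\eps$. By (P3) and (P4),
we have $k\tau/8\le\Pi(k)\le7k\tau+6(k+1)$. Hence,
\begin{equation}\label{eq:z}
  \eps/5\le z\le15\eps,
\end{equation}
which proves the second claim. For the first claim, we use the identity
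\begin{equation}\label{eq:J}
  S_jJ(j)=(S_j-S_k)z+\Pi(k)-\Pi(j).
\end{equation}

\textbf{Case 1: $j=k+m$ with $1\le|m|\le200$.}
For either sign of $m$, substituting (P1) gives
\[
  \frac{\Pi(k)-\Pi(j)}k\ge m^2+(2-\omega)m-6\eps^2(|m|+2)-o(1).
\]
By \eqref{eq:omega}, we have $m^2+(2-\omega)m\ge(\omega-1)m^2\ge20\eps m^2$. By
\eqref{eq:z}, we have $(S_j-S_k)z/k\ge-15\eps|m|-o(1)$. Since $S_j\le k^2$, we get
$J(j)\ge\eps m^2/k$.

\textbf{Case 2: $j=k+m$ with $m>200$.}
Let $\bar m=\min\{m,M\}$. Then
\begin{align*}
  \Pi(k)-\Pi(j)&=(k+1)p(k)-(j+1)p(j)-\textstyle\sum_{i=k+1}^j i\,p(i)\\
  &\overset{(a)}\ge\tfrac k{10}\bar m^2-6k\big(\min\{m,2k^{2/3}\}+1\big)
  \overset{(b)}\ge\tfrac k{20}\bar m^2,
\end{align*}
where (a) uses $p(k)\ge0$ and (P2); (b) uses $m>200$ if $m\le M$, and
$k^{2/3}=o(M^2)$ otherwise. By \eqref{eq:J}, the number $J(j)$ is a convex combination
of $z$ and $(\Pi(k)-\Pi(j))/S_k$. Hence, $J(j)\ge\min\{\eps/5,\bar m^2/(20k)\}$.

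\textbf{Case 3: $j=k-m$ with $200<m\le2\tau$.}
Again, let $\bar m=\min\{m,M\}$. Using (P3), $j\ge k/2$, and $\min\{m,\tau/2\}\ge m/4$,
we get
\[
  \Pi(k)-\Pi(j)\ge\sum_{i=j+1}^k i\,p(i)-(j+1)p(j)
  \ge\frac{km}{16}+\frac{k\bar m^2}{20}-k\big(3\min\{m,\sqrt k\}+6\big).
\]
The subtracted term is at most $k\bar m^2/40$. This follows from $m>200$ if $m\le M$,
and from $\sqrt k=o(M^2)$ otherwise. Moreover, $(S_k-S_j)z\le15\eps(k+1)m\le km/16$.
Hence, $J(j)\ge\bar m^2/(40k)$.

\textbf{Case 4: $j<k-2\tau$.}
By (P4), we have $\Pi(j)=0$, so $J(j)=z\ge\eps/5$.

In all cases, $J(j)$ is at least a positive constant times $\Delta(j,k)$. We now fix
$k_0$.

\textbf{The initial iterations.}
Let $k<k_0$, and let $y$ be either the origin or $y_j$ with $j\ne k$. We split
$\ip{g_k}{y_k-y}$ over the blocks.
\begin{itemize}
  \item In starting block $k$, the entries of $g_k$ equal $W\zeta_k\ge W/2$. By
    \eqref{eq:y}, the entries of $y_k$ equal $(2k+1)\zeta_k/S_k$, and those of $y$ are
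    at most $k\zeta_k/S_k$. So this block contributes at least $NW/(2k_0+2)$.
  \item In starting block $k+1$, if it exists, we have $g_k\le0$, $y_k=0$, and $y\ge0$.
    So its contribution is non-negative. The other starting blocks have zero gradient.
  \item At most $k_0$ main blocks have a nonzero gradient. Their total contribution is
    at least $-\cO(N)$, where the constant does not depend on $W$.
\end{itemize}
Thus, for a large enough constant $W$, we have $\ip{g_k}{y_k-y}\ge a_kN$ for all
$k<k_0$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We start with the normalized construction, in which the stepsize is $1$, the distance
bound is $1/\kappa>\sqrt2$, and the parameter $\delta$ takes some value
$\tilde\delta\in(0,1]$. For $K\ge k_0$, it uses $d_0\le2NK$ coordinates.

\textbf{Interpolation.}
Put $f_k=c_0N/2$ for $k=0,\dots,K$. Add an index $*$ with $y_*=0$, $\nabla_*=0$, and
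$f_*=0$. Let $l=C_0/c_0$. Then, for all $j,k\in\{*,0,\dots,K\}$,
\begin{equation}\label{eq:interp}
  f_j\ge f_k+\ip{\nabla_k}{y_j-y_k}+\tfrac1{2l}\|\nabla_j-\nabla_k\|^2 .
\end{equation}
Indeed, for $j,k\ne*$, this follows from the bounds involving $\Delta(j,k)$ in
Lemmas~\ref{lem:size} and~\ref{lem:support}. For the pairs involving $*$, it follows
from $\|\nabla_k\|^2/(2l)\le c_0N/2$ and $\ip{\nabla_k}{y_k}\ge c_0N$.

These are the interpolation conditions of \citet{taylor}. Since we also need a bound on
the gradients, we write the interpolant explicitly. Let $z_k=y_k-\nabla_k/l$, and define
\[
  \varphi(z)=\max_k\big\{f_k-\tfrac1{2l}\|\nabla_k\|^2+\ip{\nabla_k}{z-z_k}\big\},
  \qquad\tilde f(y)=\min_z\big\{\varphi(z)+\tfrac l2\|z-y\|^2\big\}.
\]
The Moreau envelope $\tilde f$ is convex and $l$-smooth. Its gradients are subgradients
of $\varphi$, so their norms are at most $\sqrt{C_0N}$. Inequality~\eqref{eq:interp}
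says that piece $j$ attains the maximum at $z_j$. Thus,
$l(y_j-z_j)=\nabla_j\in\partial\varphi(z_j)$, which gives $\tilde f(y_j)=f_j$ and
$\nabla\tilde f(y_j)=\nabla_j$. In particular, $\min\tilde f=\tilde f(0)=0$, and
Algorithm~\ref{alg} without clipping follows our trajectory. By convexity,
Lemma~\ref{lem:size}, and $y_0=x_0$, we have for large $K$
\begin{equation}\label{eq:out}
  \tilde f(\ox_{K+1})\ge f_K-\frac{\ip{g_K}{u_K}}{a_K^2}
  \ge\frac{c_0N}2-\frac{4C_0N}{K+2}\ge\frac{c_0N}4=\frac12\tilde f(x_0).
\end{equation}

\textbf{H\"older smoothness.}
The Bregman divergence of $\tilde f$ between two points at Euclidean distance $r$ is at
most
\[
  \min\big\{\tfrac l2r^2,\ 2\sqrt{C_0N}\,r\big\}\le C_1N^{\frac{1-\nu}2}r^{1+\nu},
  \qquad\text{where}\quad C_1=\max\{l/2,\,2\sqrt{C_0}\}.
\]
Let $\tilde\Lambda=8C_1NK^{\frac{1+\nu}2}$. Since $N=\cO(\sqrt K)$, we can choose $C$
so that $d\ge CK^{3/2}$ implies $d>d_0$ and $d\ge\tilde\Lambda/\kappa$. Regard
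$\tilde f$ as a function on $\R^d$ that ignores the additional coordinates, which are
initialized at zero. Let $\tilde\mL$ be the diagonal operator with entries
$\tilde\Lambda/(2d_0)$ on the first $d_0$ coordinates and $\tilde\Lambda/(2(d-d_0))$ on
the others. If the first $d_0$ coordinates of $x-y$ have the norm $r$, then
\[
  \tfrac1{1+\nu}\tilde\Lambda^{\frac{1-\nu}2}\|x-y\|_{\tilde\mL}^{1+\nu}
  \ge\tfrac12\tilde\Lambda\,(4NK)^{-\frac{1+\nu}2}r^{1+\nu}
  \ge C_1N^{\frac{1-\nu}2}r^{1+\nu}.
\]
Hence, $\tilde f$ satisfies Assumption~\ref{ass:f} with the operator $\tilde\mL$ of
trace $\tilde\Lambda$.

\textbf{Rescaling.}
The number $\lambda=\Lambda\eta^\nu/\tilde\Lambda$ does not depend on $\tilde\delta$.
We take $\tilde\delta=\delta/\lambda^2$, which is admissible because
$\sqrt\delta/\lambda\le\tilde\Lambda/(\kappa^\nu d)\le1$. Define
\[
  x^*=-\tfrac12(h+\eps)\eta\,\one,\qquad
  f(x)=\lambda\eta\,\tilde f\big((x-x^*)/\eta\big),\qquad
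  \mL=\lambda\eta^{-\nu}\tilde\mL .
\]
Then $f$ satisfies Assumption~\ref{ass:f} with $\tr\mL=\Lambda$. The iterates on $f$
with the parameters $(\eta,\delta)$ are the images of the normalized iterates under
$x\mapsto x^*+\eta x$. Their entries are at most $\frac12(h+\eps)\eta<D/2$ in absolute
value, so clipping to $\cQ_{D/2}$ does not change them. Finally,
\[
  f(x_0)-f(x^*)=\frac{\lambda\eta c_0N}2
  =\frac{c_0\kappa^{1+\nu}}{16C_1}\cdot\frac{\Lambda D^{1+\nu}}{K^{\frac{1+\nu}2}} .
\]
Together with \eqref{eq:out}, this proves the theorem with $c=c_0\kappa^2/(32C_1)$.
\qed

\subsection{Proof of Theorem~\ref{thm:scalar}}

Write $\mV_k=v_k\mI$ and $\mL=l\mI$, so that $\Lambda=ld$ and
$v_k^2=v_{k-1}^2+\|g_k\|^2/d$. By \eqref{eq:theta},
\begin{equation}\label{eq:sc}
  a_k^2F_k\le\theta dv_k,\qquad a_k^2\oF_{k+1}\le\theta dv_k+ld\eta^2 .
\end{equation}
So it is enough to bound $v_K$. Lemma~\ref{lem:coco} gives
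$\|g_k\|^2\le3la_k^2F_k\le3l\theta dv_k$, and hence $v_k-v_{k-1}\le3l\theta$. Let $j$
be the first index in $\{0,\dots,K\}$ with $v_j\ge3l\theta$, or $j=K$ if there is none.
Then $v_j\le\sqrt\delta+6l\theta$.

Suppose that $j<K$, and let $k>j$. By \eqref{eq:coupling} and convexity, we have
$a_k^2F_k\le a_{k-1}^2\oF_k+\ip{g_k}{x_k-x^*}$. By smoothness, we have
$a_k^2\oF_{k+1}\le a_k^2F_k-(\eta v_k-\frac12l\eta^2)\|u_k\|^2$. We add these
inequalities to \eqref{eq:step}, divide by $v_k$, and use $v_k\ge v_{k-1}\ge2l\eta$:
\[
  \Phi_k\le\Phi_{k-1}-\frac\eta4\|u_k\|^2,\qquad\text{where}\quad
  \Phi_k=\frac{a_k^2\oF_{k+1}}{v_k}+\frac{\|x_{k+1}-x^*\|^2}{2\eta}.
\]
By \eqref{eq:sc} and \eqref{eq:D}, we have $\Phi_j\le2\theta d$. Since
$v_k\le2v_{k-1}$, we also have
\[
  \|u_k\|^2=d\,(1-v_{k-1}^2/v_k^2)\ge\tfrac d2\ln(v_k/v_{k-1}).
\]
Summing over $k>j$ gives $\ln(v_K/v_j)\le16\theta/\eta$. Thus, in all cases,
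$v_K\le(\sqrt\delta+6l\theta)\exp(16\theta/\eta)$. It remains to substitute this into
\eqref{eq:sc} with $k=K$. \qed

\end{document}
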